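# Polynomial-Weight Halfspaces Are Robustly Learnable from Clean Examples Against $O(\log n)$ Bit Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with small clean error can still be attackable at almost every input. Gourdeau, Kanade, Kwiatkowska, and Worrell asked whether PAC learning nevertheless gives robustness to $\log n$ bit flips on $\{0,1\}^n$, and they singled out halfspaces as the next case to decide. We answer their question positively for halfspaces with polynomially bounded integer weights, in polynomial time and under every log-Lipschitz distribution. Any halfspace that fits polynomially many clean examples is robust, whereas the generic argument needs $n^{O(\log n)}$ examples. The result follows from a dimension-free inequality between robust and clean error that is nearly tight in each parameter. For the usual constant-in-the-ball risk, a similar inequality holds with no restriction on the weights. We also determine exactly which weight bounds and attack budgets admit polynomial sample complexity. Our main tool strengthens the decision list compression theorem of Lovett, Wu, and Zhang: it has the optimal exponent and holds for all Santha–Vazirani sources at once.

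## 1 Introduction

Small changes to a test input can make an accurate classifier fail (Biggio et al., 2013; Szegedy et al., 2014). The usual remedy is to attack the model during training (Madry et al., 2018). If a perturbation can change the true label, this remedy also needs an oracle that labels perturbed inputs. It is therefore useful to know when clean examples are enough.

Gourdeau et al. (2021) studied this problem on the Boolean cube. They required the learned classifier to agree with the target on the whole Hamming ball of radius $\rho$ around a random input. Even conjunctions then need $2^{\Omega(\rho)}$ uniform examples, so $\rho=O(\log n)$ is the most one can hope for. This budget is attainable for conjunctions, decision trees, and decision lists of constant width (Gourdeau et al., 2021; 2022a). These results led to their open question: *Is a sample-efficient, possibly proper, PAC learner also a sample-efficient $\log n$-robust learner under the uniform distribution?* Gourdeau et al. (2022a) named halfspaces as the most natural next case. Their method describes the error region by CNF formulas of small width, and no such description is available for halfspaces.

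In this study, we show that the answer for halfspaces is yes exactly when the weights are polynomially bounded. Suppose that the target has integer weights of magnitude at most $W$, and that an arbitrary halfspace has clean error $t$. Under a log-Lipschitz distribution, its robust risk is at most

$$
W\,t\,\Big[C\Big(1+\frac{\ln(1/t)}{\rho}\Big)\Big]^{\rho},
$$

where $C$ depends only on the log-Lipschitz constant. The adversary has about $n^\rho$ attacks to choose from, but $n$ does not appear in the bound.

Two facts explain this. First, flipping a given pattern of bits shifts a linear function by the same amount wherever that pattern occurs, so an attack on one input also works on many others. Second, for any priority order on the patterns, the first pattern that a random input contains almost always belongs to a short sublist.

We make the following contributions.

- We prove that linear programming on clean examples robustly learns polynomial-weight halfspaces against $O(\log n)$ flips. The sample guarantee extends to arbitrary functions of a constant number of polynomial-weight linear forms.
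- For the constant-in-the-ball risk, we prove that an accurate halfspace inherits the robustness of the target, whatever the weights.
- We characterize the weight bounds and budgets that admit polynomial sample complexity.
- We obtain decision list compression with the optimal exponent, using a single sublist for all Santha–Vazirani sources with a given parameter.

## 2 Related Work

**Robust Learning on the Cube.** Diochnos et al. (2018) studied the exact-in-the-ball risk under the name error-region risk. Besides the classes above, robust learners are known for parities under log-Lipschitz distributions and for majorities under the uniform distribution. Both work by identifying the target exactly (Gourdeau, 2023). Gourdeau et al. (2022b) learn halfspaces robustly with local equivalence queries, which supply adversarial counterexamples. From random examples alone, the best earlier bound that we know for polynomial-weight halfspaces at logarithmic budget is the quasipolynomial one in Section 3.2.

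For the constant-in-the-ball risk, Cullina et al. (2018) and Montasser et al. (2019) give sample bounds for learners that minimize a robust loss. Lange and Vasilyan (2025) and Lange et al. (2026) give robust agnostic algorithms under log-concave and Gaussian distributions. Our guarantees concern learners that ignore the adversary.

**Decision List Compression.** Following Gopalan et al. (2013) and Lovett and Zhang (2019), Lovett et al. (2020) showed that a width-$w$ decision list is $\xi$-approximated under the uniform distribution by a list of size $(2+\frac1w\log\frac1\xi)^{O(w)}$. They count the rules that survive a random restriction, by an encoding in the style of Razborov (1995), and then apply hypercontractivity. We reuse their counting step. We replace hypercontractivity with a sprinkling argument (cf. Bollobás and Thomason, 1987) based on negative dependence (cf. Dubhashi and Ranjan, 1998). This change permits dependent coordinates and gives the exponent $w$.

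**Resilience of Linear Forms.** Bandeira et al. (2017) study how many flips are needed to move a random point onto a hyperplane, and use additive bases as weights. Our lower bound uses the same device.

## 3 Theoretical Results

**Notation.** Let $Q=\{0,1\}^n$ and $[m]=\{1,\dots,m\}$. For $S\subseteq[n]$, we write $x_S$ for the restriction of $x$ to $S$, and $x^S$ for $x$ with the coordinates in $S$ flipped. The budget $\rho$ is a positive integer, and $B_\rho(x)$ is the Hamming ball of radius $\rho$. The logarithm $\log$ has base two.

### 3.1 Problem Setup

**Overview.** A learner receives independent examples $(x,c(x))$, where $x$ follows an unknown distribution $D$ and $c:Q\to\{0,1\}$ is an unknown target. It outputs a classifier $h$. An adversary who knows $h$ and $c$ then flips at most $\rho$ bits of a fresh input.

**Data Distribution.** We use the condition of Awasthi et al. (2013) and Gourdeau et al. (2021).

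> **Assumption 3.1 (Log-Lipschitz distribution).** For some $\alpha\ge1$, we have $D(x)\le\alpha D(x')$ whenever $x$ and $x'$ differ in one coordinate.

The condition allows strong correlations.

- **Example 1: Product distributions.** The uniform distribution has $\alpha=1$. A product distribution qualifies if its means lie in $[\frac1{1+\alpha},\frac\alpha{1+\alpha}]$.
- **Example 2: Ising models.** The distribution $D(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i)$, with $J$ symmetric, qualifies if $|b_i|+\sum_{j\ne i}|J_{ij}|\le\ln\alpha$ for all $i$.
- **Example 3: Noisy data.** Any distribution followed by independent bit flips at rate $\nu\in(0,\frac12]$ qualifies with $\alpha=(1-\nu)/\nu$.

**Classifiers.** A *halfspace* is a function $\mathbb 1[a\cdot x\ge\theta]$ with real $a$ and $\theta$. It has *weight at most $W$* if $a$ can be chosen integral with $\|a\|_\infty\le W$, where $W$ is a positive integer.

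**Risks.** The clean error, the exact-in-the-ball risk, and the constant-in-the-ball risk are

$$
\begin{aligned}
\operatorname{err}(h,c)&=\Pr_{x\sim D}[h(x)\ne c(x)],\\
R^E_\rho(h,c)&=\Pr_{x\sim D}[\exists z\in B_\rho(x):h(z)\ne c(z)],\\
R^C_\rho(h,c)&=\Pr_{x\sim D}[\exists z\in B_\rho(x):h(z)\ne c(x)].
\end{aligned}
$$

Fix $\alpha$. A class is *$\rho$-robustly learnable* if some learner achieves $R^E_\rho(h,c)\le\epsilon$ with probability at least $1-\delta$ from $\operatorname{poly}(n,1/\epsilon,1/\delta)$ examples. This must hold for every target in the class and every $D$ satisfying Assumption 3.1.

### 3.2 Union Bounds and Shared Attacks

**The Generic Bound Is Quasipolynomial.** Flipping a fixed set of $j$ coordinates changes probabilities by a factor of at most $\alpha^j$. Hence, for all $h$ and $c$,

$$
R^E_\rho(h,c)\le\sum_{j\le\rho}\binom nj\alpha^j\operatorname{err}(h,c)\le(1+\alpha n)^\rho\operatorname{err}(h,c).\tag{1}
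$$

At $\rho=\log n$, this requires clean error $n^{-\Theta(\log n)}$.

**The Hypothesis Must Have Structure.** Let $n=\rho(2^\ell-1)$. The product of $\rho$ Hamming codes has uniform measure $(1+n/\rho)^{-\rho}$ and meets every ball of radius $\rho$. Negating any target on this set gives a classifier with that clean error and with $R^E_\rho=1$. A positive answer to the open question must therefore restrict the learner's output. We require only that it be a halfspace.

**Attacks on Linear Functions Are Shared.** For $x,y\in Q$,

$$
y_S=x_S\quad\Longrightarrow\quad y^S-x^S=y-x.\tag{2}
$$

Suppose that flipping $S$ fools $h$ at $x$. By (2), it also fools $h$ at any $y$ that has the same pattern on $S$, the same target score, and a hypothesis score at least as favorable to the adversary. It remains to bound the number of different attacks that the adversary needs.

### 3.3 Counting Attacks

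**First Matches.** A *term* of width at most $w$ assigns values to at most $w$ coordinates. Given an ordered list of terms $T_1,\dots,T_m$, let $\operatorname{ind}(x)$ be the least $j$ such that $x$ agrees with $T_j$, or $\infty$ if there is none. Empty and repeated terms are allowed.

For $\eta\in(0,\frac12]$, an *$\eta$-source* is a distribution on $Q$ in which each bit takes each value with probability at least $\eta$, given any values of the preceding bits (Santha and Vazirani, 1986).

> **Theorem 3.2 (First-match inequality).** Consider any list of terms of width at most $w\ge1$. Let $p_j$ be the supremum of $\Pr[\operatorname{ind}(x)=j]$ over all $\eta$-sources. For every integer $r\ge1$,
> $$\sum_{j=1}^m p_j^{1/r}\le(r/\eta)^w.$$

Neither $n$ nor $m$ appears on the right. Thus the first match is concentrated on few indices, however long the list is.

> **Corollary 3.3 (Decision list compression).** For every such list and every $\xi\in(0,1)$, there is a set $J\subseteq[m]$ with
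> $$|J|\le\Big[\frac5\eta\Big(\log\frac2\eta+\frac1w\log\frac1\xi\Big)\Big]^w$$
> such that $\Pr[\operatorname{ind}(x)\in[m]\setminus J]\le\xi$ under every $\eta$-source.

Appendix A proves both statements. Deleting the rules outside $J$ changes the output of a decision list with probability at most $\xi$.

The exponent $w$ is optimal, by the threshold example of Lovett et al. (2020). List all terms that set $w$ of the first $L$ bits to one. Each is the first match with uniform probability at least $2^{-L}$, so $\xi=2^{-L-1}$ forces $|J|=\binom Lw\ge(L/w)^w$.

**From First Matches to Risk.** Put $\beta=\alpha(1+\alpha)$ and define the nondecreasing function

$$
\Psi(t)=\inf_{r\in\{1,2,\dots\}}(\beta r)^\rho\,t^{1-1/r},\qquad t\in[0,1].
$$

We have $\Psi(0)=0$. For $t>0$, the choices $r=2$ and $r=1+\lfloor\ln(1/t)/\rho\rfloor$ give

$$
\Psi(t)\le(2\beta)^\rho\sqrt t,\qquad
\Psi(t)\le t\Big[e\beta\Big(1+\frac{\ln(1/t)}\rho\Big)\Big]^\rho.\tag{3}
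$$

> **Lemma 3.4 (Shared attacks).** Let $D$ satisfy Assumption 3.1. Let $E,Y\subseteq Q$ and $\kappa:Y\to\mathbb R$. Suppose that each $x\in Y$ has a set $S(x)$ of at most $\rho$ coordinates such that, for all $y\in Y$,
> $$y_{S(x)}=x_{S(x)}\ \text{ and }\ \kappa(y)\le\kappa(x)\quad\Longrightarrow\quad y^{S(x)}\in E.$$
> Then $D(Y)\le\Psi(D(E))$.

Appendix B contains the proof. In our applications, $E$ is the error region, $Y$ is a group of attackable inputs, and $\kappa$ ranks them by how hard they are to attack.

### 3.4 Robustness from Clean Examples

Throughout this section, $D$ satisfies Assumption 3.1. The risk inequalities are proved in Appendix B and the sample bounds in Appendix C.

**Clean Error Controls the Exact-in-the-Ball Risk.** Our main result is the following.

> **Theorem 3.5 (Exact-in-the-ball risk).** Let $h$ be any halfspace.
>
> 1. If $c$ is a halfspace of weight at most $W$, then
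> $$R^E_\rho(h,c)\le12\rho W\,\Psi(\operatorname{err}(h,c)).$$
> 2. More generally, let $c(x)=\mathbb 1[a\cdot x\ge\theta]$ with real weights and $\|a\|_\infty\le1$. For every $\gamma\in(0,1]$,
> $$\Pr_{x\sim D}\big[\exists z\in B_\rho(x):h(z)\ne c(z),\ |a\cdot z-\theta|\ge\gamma\big]\le\frac{6\rho}\gamma\,\Psi(\operatorname{err}(h,c)).$$

*Only the target needs small weights.* The proof groups inputs by their target score and uses the hypothesis score only to order each group. The learner therefore needs no rounding or regularization.

*For general weights, attacks are confined to a thin slab.* Take $\rho=O(\log n)$ and any inverse-polynomial $\gamma$. Once the clean error is a small enough inverse polynomial, most inputs have no adversarial example outside the slab $|a\cdot z-\theta|<\gamma$.

**Accurate Halfspaces Inherit the Robustness of the Target.** For the constant-in-the-ball risk, the target itself has risk $R^C_\rho(c,c)$, which is usually positive. The excess over this value can be bounded without reference to weights.

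> **Theorem 3.6 (Constant-in-the-ball risk).** Let $h,c:Q\to\{0,1\}$.
>
> 1. If $h$ is a halfspace, then $R^C_\rho(h,c)\le R^C_\rho(c,c)+2\Psi(\operatorname{err}(h,c))$.
> 2. If $c$ is a halfspace, then $R^C_\rho(h,c)\ge R^C_\rho(c,c)-2\Psi(\operatorname{err}(h,c))$.

Part 2 allows an arbitrary classifier $h$. At logarithmic budget, no classifier can be noticeably more robust than a halfspace target unless its clean error is at least inverse polynomial.

**Linear Programming Is a Robust Learner.** For $\epsilon\in(0,1)$, define

$$
\Gamma(W,\epsilon)=\frac W\epsilon\Big[330\beta^2\Big(1+\frac{\ln(W/\epsilon)}\rho\Big)\Big]^\rho.
$$

> **Corollary 3.7 (Robust learning).** Let the target be a halfspace of weight at most $W$, and let $\Gamma=\Gamma(W,\epsilon)$. Every halfspace $h$ with clean error at most $1/\Gamma$ has $R^E_\rho(h,c)\le\epsilon$. With probability at least $1-\delta$, this holds for every halfspace consistent with
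> $$m=O\big(\Gamma\,(n\ln\Gamma+\ln(1/\delta))\big)$$
> clean examples. Such a halfspace can be found in time $\operatorname{poly}(m,n)$.
>
> For a halfspace target with arbitrary weights, the same statements hold with $\Gamma=\Gamma(1,\epsilon)$ and the conclusion $R^C_\rho(h,c)\le R^C_\rho(c,c)+\epsilon$.

Since $(1+L/\rho)^\rho\le e^L$, we have $\Gamma\le(330\beta^2)^\rho(W/\epsilon)^2$. This is polynomial in $n$ and $1/\epsilon$ when $W=\operatorname{poly}(n)$ and $\rho=O(\log n)$.

> **(Informal restatement of Corollary 3.7)** For polynomial-weight targets, every sample-efficient PAC learner that outputs halfspaces is also a sample-efficient $O(\log n)$-robust learner. It only has to be run at a polynomially smaller error.

**The Guarantee Extends to Narrow Networks.** Let $\mathcal N_{k,W}$ be the class of functions $F(a_1\cdot x,\dots,a_k\cdot x)$, where $F$ is an arbitrary Boolean-valued function and the $a_i$ are integer vectors with $\|a_i\|_\infty\le W$. This class contains intersections of $k$ halfspaces of weight at most $W$. It also contains networks of any depth whose first layer has $k$ units with such weights.

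> **Theorem 3.8 (Functions of additive features).** Let $g_1,\dots,g_n$ belong to an abelian group, and let $\phi(x)=\sum_ix_ig_i$. If $h$ and $c$ are both functions of $\phi(x)$, then
> $$R^E_\rho(h,c)\le|\phi(Q)|\,\Psi(\operatorname{err}(h,c)).$$
> Consequently, $\mathcal N_{k,W}$ is $O(\log n)$-robustly learnable for fixed $k$ and $W=\operatorname{poly}(n)$. So is the class of all functions of $O(\log n)$ parities. In both cases, any consistent hypothesis from the class suffices.

### 3.5 Limits of Clean Training

**Each Factor Is Needed.** The following examples and the characterization after them are proved in Appendix D.

> **Theorem 3.9 (Lower bounds).** Let $D$ be uniform.
>
> 1. Let $b\ge2$ and $1\le s\le\rho$ be integers with $s(b-1)\le n$. There are halfspaces $h,c$ of weight at most $b^s$ with
> $$R^E_\rho(h,c)\ge\tfrac12(b/2)^s\operatorname{err}(h,c)+2^{-s}/b.$$
> 2. For each integer $L$ with $\rho\le L\le n$, there are halfspaces $h,c$ of weight at most one with $\operatorname{err}(h,c)=2^{-L}$, $R^C_\rho(c,c)=0$, and
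> $$R^E_\rho(h,c)=R^C_\rho(h,c)\ge(L/\rho)^\rho\operatorname{err}(h,c).$$
> 3. For fixed $k\ge2$, $\rho\ge k^2$, and large $n$, there are $h,c\in\mathcal N_{k,n}$ with $R^E_\rho(h,c)\ge2^{-k^2}/n$ and $\operatorname{err}(h,c)=O_k(n^{-k})$.

For fixed $\rho$, Part 1 shows that the factor $W$ in Theorem 3.5 is optimal up to logarithmic factors. Part 2 matches the second bound in (3) up to a factor $2^{O(\rho)}$. Part 3 shows that the degree of the polynomial sample bound for $\mathcal N_{k,n}$ must grow linearly in $k$.

**The Learnable Regime.** Combining the upper and lower bounds gives an exact criterion.

> **Theorem 3.10 (Characterization).** Fix $\alpha\ge1$ and integer functions $W(n)\ge1$ and $1\le\rho(n)\le n$. Halfspaces of weight at most $W(n)$ are $\rho(n)$-robustly learnable if and only if
> $$\rho(n)=O(\log n)\qquad\text{and}\qquad\min\Big\{\rho(n),\frac{\log W(n)}{\log n}\Big\}=O(1).$$
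> If these conditions hold, learning takes polynomial time. Otherwise, polynomially many examples do not suffice, even under the uniform distribution and with arbitrary hypotheses.

In particular, the largest tolerable budget for polynomial weights is $\Theta(\log n)$. At budget $\lceil\log n\rceil$, polynomial weights are also necessary.

## 4 Conclusion and Limitations

We showed that clean examples suffice to learn polynomial-weight halfspaces robustly against logarithmically many bit flips. The learner runs in polynomial time and never generates an attack. For the constant-in-the-ball risk, it matches the robustness of any halfspace target up to $\epsilon$.

Our results concern Boolean inputs, Hamming perturbations, and log-Lipschitz distributions. They require small clean error, so they say little about agnostic problems in which every halfspace errs on a constant fraction of inputs. Theorem 3.8 bounds the number of examples but not the running time. Finally, we determine when the sample complexity is polynomial, but not its exact dependence on $n$ or the best constant in $2^{O(\rho)}$.

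## A Proof of Theorem 3.2 and Corollary 3.3 (Counting Attacks)

**Proof of Theorem 3.2.**

**Overview.** View terms, partial assignments, and points of $Q$ as sets of (coordinate, value) pairs. Say that $j$ *survives* a partial assignment $P$ if some $x\in Q$ has $P\subseteq x$ and $\operatorname{ind}(x)=j$. If $j$ survives $P$, it survives every subset of $P$.

For $0<p\le\frac12$, let $\mu_p$ be the following distribution on partial assignments. Independently, each coordinate is set to $0$ with probability $p$, set to $1$ with probability $p$, and otherwise left unset, which we denote by $*$. Put

$$
q_j(p)=\Pr_{P\sim\mu_p}[j\text{ survives }P].
$$

We prove three inequalities:

$$
\sum_jq_j(p)\le p^{-w},\tag{A1}
$$

$$
q_j(p+p')\le q_j(p)\,q_j(p')\qquad(p,p'>0,\ p+p'\le\tfrac12),\tag{A2}
$$

$$
p_j\le q_j(\eta).\tag{A3}
$$

By (A3) and repeated use of (A2), $p_j^{1/r}\le q_j(\eta/r)$. Summing over $j$ and applying (A1) gives the theorem.

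**Few indices survive.** This is the counting argument of Lovett et al. (2020). Suppose that $j$ survives $P$, with witness $x$. Then $P^+=P\cup T_j$ is contained in $x$, so it is a partial assignment. It contains no $T_l$ with $l<j$, because $x$ contains none. Hence $j$ is the least index with $T_j\subseteq P^+$, and $P^+$ determines $j$.

Let $A=P^+\setminus P\subseteq T_j$. The map $(P,j)\mapsto(P^+,A)$ is injective, and

$$
\mu_p(P)=\mu_p(P^+)\Big(\frac{1-2p}p\Big)^{|A|},
$$

with $0^0=1$. For a fixed $P^+$ and the index $j$ that it determines,

$$
\sum_{A\subseteq T_j}\Big(\frac{1-2p}p\Big)^{|A|}=\Big(\frac{1-p}p\Big)^{|T_j|}\le p^{-w}.
$$

Summing over $P^+$ proves (A1).

**Survival is submultiplicative.** Draw a pair $(P,P')$ independently across coordinates as follows. For each $b\in\{0,1\}$, the pair $(P_i,P'_i)$ equals $(b,*)$ with probability $p$ and $(*,b)$ with probability $p'$. Otherwise it equals $(*,*)$. Then $P\sim\mu_p$, $P'\sim\mu_{p'}$, and $P\cup P'\sim\mu_{p+p'}$.

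Let $F$ be the indicator that $j$ survives. Since survival passes to subsets,

$$
q_j(p+p')\le\mathbb E[F(P)F(P')].
$$

One coordinate at a time, replace the law of $(P_i,P_i')$ by the product of its marginals. We claim that no replacement decreases the right side.

Condition on all other coordinates. By monotonicity, we can write $F(P)=f-u(P_i)$ and $F(P')=g-v(P'_i)$, where $f,g$ are constants, $u,v\ge0$, and $u(*)=v(*)=0$. The conditional expectation of the product is

$$
fg-f\,\mathbb E[v(P_i')]-g\,\mathbb E[u(P_i)]+\mathbb E[u(P_i)v(P_i')].
$$

The first three terms depend only on the marginals. The last term is zero before the replacement, because one of the two entries is always $*$. It is nonnegative afterwards. This proves the claim.

After all $n$ replacements, $P$ and $P'$ are independent and the expectation equals $q_j(p)q_j(p')$. This proves (A2).

**Every source contains a random restriction.** Fix an $\eta$-source, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1)$. Generate $x$ sequentially. If $\pi_i\in[\eta,1-\eta]$ is the conditional probability that $x_i=0$ given the preceding bits, set $x_i=0$ exactly when $U_i<\pi_i$.

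Set $P_i=0$ if $U_i<\eta$, set $P_i=1$ if $U_i\ge1-\eta$, and set $P_i=*$ otherwise. Then $x$ follows the source, $P\sim\mu_\eta$, and $P\subseteq x$. Whenever $\operatorname{ind}(x)=j$, the index $j$ survives $P$. Taking the supremum over sources proves (A3). $\square$

**Proof of Corollary 3.3.** Let $\lambda=\log\frac2\eta+\frac1w\log\frac1\xi\ge2$ and $r=\lceil2\lambda\rceil$. Then $4\le r\le\frac52\lambda$ and $r\le2^{r/2}$. Define

$$
J=\{j:p_j^{1/r}\ge2^{-w}\}.
$$

Theorem 3.2 gives $|J|\le(2r/\eta)^w\le(5\lambda/\eta)^w$. It also gives

$$
\sum_{j\notin J}p_j\le2^{-w(r-1)}\sum_jp_j^{1/r}
\le\Big(\frac{2r\,2^{-r}}\eta\Big)^w
\le\Big(\frac{2\cdot2^{-\lambda}}\eta\Big)^w=\xi.\qquad\square
$$

## B Proof of Lemma 3.4 and Theorems 3.5, 3.6, and 3.8 (Robustness)

**Proof of Lemma 3.4.** We first check that $D$ is an $\eta$-source with $\eta=1/(1+\alpha)$. Fix $x_1,\dots,x_{i-1}$. Flipping coordinate $i$ is a bijection between the completions with $x_i=0$ and those with $x_i=1$. The masses of these two sets are therefore within a factor $\alpha$, as required.

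List the points of $Y$ as $x^{(1)},\dots,x^{(m)}$ in nonincreasing order of $\kappa$. Let $S_j=S(x^{(j)})$, and let $T_j$ be the term that agrees with $x^{(j)}$ on $S_j$. Put

$$
Y_j=\{y\in Y:\operatorname{ind}(y)=j\}.
$$

The point $x^{(l)}$ agrees with $T_l$, so its index is at most $l$. Thus the sets $Y_j$ partition $Y$, and every $y\in Y_j$ has $\kappa(y)\le\kappa(x^{(j)})$. Such a $y$ also agrees with $x^{(j)}$ on $S_j$, so the hypothesis gives $y^{S_j}\in E$.

The map $y\mapsto y^{S_j}$ is injective, and $D(y)\le\alpha^\rho D(y^{S_j})$. Hence $D(Y_j)\le\alpha^\rho D(E)$. We also have $D(Y_j)\le p_j$. For every integer $r\ge1$, Theorem 3.2 with $w=\rho$ now yields

$$
D(Y)=\sum_jD(Y_j)\le\big(\alpha^\rho D(E)\big)^{1-1/r}\sum_jp_j^{1/r}
\le\big(\alpha(1+\alpha)r\big)^\rho D(E)^{1-1/r}.
$$

Taking the infimum over $r$ completes the proof. $\square$

In the rest of this appendix, $E=\{z:h(z)\ne c(z)\}$, so $D(E)=\operatorname{err}(h,c)$.

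We use one observation about a halfspace $h(x)=\mathbb 1[u\cdot x\ge\tau]$. Associate the label $\ell_\sigma=(1+\sigma)/2$ with each sign $\sigma\in\{\pm1\}$. Then

$$
h(x^S)\ne\ell_\sigma,\quad y_S=x_S,\quad\sigma u\cdot y\le\sigma u\cdot x
\quad\Longrightarrow\quad h(y^S)\ne\ell_\sigma.\tag{A4}
$$

Indeed, (2) gives $u\cdot y^S\le u\cdot x^S<\tau$ when $\sigma=1$, and $u\cdot y^S\ge u\cdot x^S\ge\tau$ when $\sigma=-1$.

**Proof of Theorem 3.5.**

**Real weights.** Let $f(x)=a\cdot x-\theta$. One flip changes $f$ by at most one, and $\sigma f(z)>0$ implies $c(z)=\ell_\sigma$. The event in Part 2 is $V_{1}\cup V_{-1}$, where

$$
V_\sigma=\{x:\exists z\in B_\rho(x)\text{ with }\sigma f(z)\ge\gamma\text{ and }h(z)\ne\ell_\sigma\}.
$$

Fix $\sigma$. For each $x\in V_\sigma$, choose $S(x)$ so that $x^{S(x)}$ is such a point $z$.

Every $x\in V_\sigma$ has $\sigma f(x)\ge\gamma-\rho$. The interval $[\gamma-\rho,\rho]$ is covered by $\lfloor2\rho/\gamma\rfloor$ consecutive half-open intervals of length $\gamma$. Put the points with $\sigma f(x)>\rho$ in one group, and group the other points of $V_\sigma$ by the interval containing $\sigma f(x)$. There are at most $2\rho/\gamma+1\le3\rho/\gamma$ groups.

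Let $Y$ be a group, and let $\kappa(x)=\sigma u\cdot x$. Suppose that $x,y\in Y$ agree on $S=S(x)$ and that $\kappa(y)\le\kappa(x)$. By (A4), $h(y^S)\ne\ell_\sigma$. If $Y$ is the group with $\sigma f>\rho$, then

$$
\sigma f(y^S)\ge\sigma f(y)-\rho>0.
$$

For any other group, $|f(y)-f(x)|<\gamma$, so (2) gives

$$
\sigma f(y^S)=\sigma f(x^S)+\sigma\big(f(y)-f(x)\big)>0.
$$

In both cases $c(y^S)=\ell_\sigma$, and therefore $y^S\in E$. Lemma 3.4 gives $D(Y)\le\Psi(D(E))$. Summing over the groups and the two signs proves Part 2.

**Integer weights.** Let $c(x)=\mathbb 1[a\cdot x\ge\theta]$ with $a$ integral and $\|a\|_\infty\le W$. Then $c=\mathbb 1[f\ge0]$ for

$$
f(x)=\frac{a\cdot x-\lceil\theta\rceil+1/2}W.
$$

The weights of $f$ have magnitude at most one, and $|f|\ge1/(2W)$ on $Q$. Part 2 with $\gamma=1/(2W)$ gives Part 1. $\square$

**Proof of Theorem 3.6.** Let $h$ be a halfspace and let $c$ be arbitrary. We claim that

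$$
\Pr_{x\sim D}\big[c\text{ is constant on }B_\rho(x)\text{ and }B_\rho(x)\cap E\ne\emptyset\big]\le2\Psi(D(E)).\tag{A5}
$$

Fix $\sigma$, and let $Y$ be the part of this event where the constant value is $\ell_\sigma$. For $x\in Y$, choose $S(x)$ of size at most $\rho$ with $h(x^{S(x)})\ne\ell_\sigma$. Put $\kappa(x)=\sigma u\cdot x$.

If $y\in Y$ agrees with $x$ on $S=S(x)$ and $\kappa(y)\le\kappa(x)$, then $h(y^S)\ne\ell_\sigma$ by (A4). Since $y\in Y$, we also have $c(y^S)=\ell_\sigma$. Lemma 3.4 therefore applies, and summing over $\sigma$ proves (A5).

For Part 1, consider an input counted by $R^C_\rho(h,c)$ but not by $R^C_\rho(c,c)$. On its ball, $c$ is constant and $h$ differs from $c$ somewhere. Thus it belongs to the event in (A5).

For Part 2, consider an input counted by $R^C_\rho(c,c)$ but not by $R^C_\rho(h,c)$. On its ball, $h$ is constant and $c$ is not, so the two differ somewhere. Apply (A5) with the roles of $h$ and $c$ exchanged. $\square$

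**Proof of the inequality in Theorem 3.8.** For each $x$ within distance $\rho$ of $E$, choose $S(x)$ of size at most $\rho$ with $x^{S(x)}\in E$. Group these points by the value of $\phi(x)$.

If $x$ and $y$ are in the same group and agree on $S=S(x)$, then (2) gives

$$
\phi(y^S)-\phi(x^S)=\phi(y)-\phi(x)=0.
$$

Membership in $E$ depends only on $\phi$, so $y^S\in E$. Apply Lemma 3.4 with $\kappa=0$ to each of the at most $|\phi(Q)|$ groups. $\square$

## C Proof of Corollary 3.7 and the Rest of Theorem 3.8 (Sample Size)

We use the following theorem of Blumer et al. (1989). There is an absolute constant $C$ with this property. Let a class have VC dimension at most $v\ge1$, let $0<t\le\frac12$, and let

$$
m\ge\frac Ct\Big(v\ln\frac1t+\ln\frac1\delta\Big).\tag{A6}
$$

For every distribution and every target in the class, with probability at least $1-\delta$, all members of the class that are consistent with $m$ independent examples have error at most $t$.

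**Proof of Corollary 3.7.** Put

$$
K=12\rho W,\qquad r=2+\Big\lfloor\frac{\ln(K/\epsilon)}\rho\Big\rfloor,\qquad
X=\frac K\epsilon(\beta r)^\rho,\qquad t=X^{-r/(r-1)}.
$$

Then $K\Psi(t)\le K(\beta r)^\rho t^{1-1/r}=\epsilon$.

Next we check that $1/t\le\Gamma$. Since $r-1\ge\ln(K/\epsilon)/\rho$ and $r\le2^{r-1}$, we have $X^{1/(r-1)}\le(2e\beta)^\rho$. Since $12\rho\le12^\rho$, we have $K\le12^\rho W$ and

$$
r\le2+\ln12+\frac{\ln(W/\epsilon)}\rho\le5\Big(1+\frac{\ln(W/\epsilon)}\rho\Big).
$$

It follows that

$$
\frac1t=X\cdot X^{1/(r-1)}\le\frac W\epsilon\Big[120e\beta^2\Big(1+\frac{\ln(W/\epsilon)}\rho\Big)\Big]^\rho\le\Gamma.
$$

As $\Psi$ is nondecreasing, Theorem 3.5 shows that clean error at most $1/\Gamma$ implies $R^E_\rho\le\epsilon$. For the constant-in-the-ball statement, take $W=1$, note that $2\le K$, and use Theorem 3.6.

Halfspaces have VC dimension at most $n+1$, so (A6) gives the sample bound. To find a consistent halfspace, solve for $(u,\tau)$ subject to $u\cdot x\ge\tau$ on positive examples and $u\cdot x\le\tau-1$ on negative examples. A rescaling of the target is feasible. The coefficients lie in $\{0,\pm1\}$, so linear programming solves the system in time $\operatorname{poly}(m,n)$. $\square$

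**Proof of the learning statements in Theorem 3.8.** For $h,c\in\mathcal N_{k,W}$, let $\phi$ consist of their $2k$ linear forms. Each form takes at most $nW+1$ values, so $|\phi(Q)|\le K:=(nW+1)^{2k}$. The VC dimension of the class is at most

$$
\log|\mathcal N_{k,W}|\le kn\log(2W+1)+(nW+1)^k.
$$

For two functions of $k$ parities, use the group $\mathbb F_2^{2k}$ and put $K=2^{2k}$. The VC dimension of this class is at most $kn+2^k$.

In both cases, (3) shows that clean error $t=\big(\epsilon/(K(2\beta)^\rho)\big)^2$ suffices. Under the stated restrictions, $1/t$ and the VC dimension are polynomial, and (A6) applies. $\square$

## D Proof of Theorems 3.9 and 3.10 (Lower Bounds)

**Proof of Theorem 3.9.**

**Dependence on the weight.** Use $s(b-1)$ coordinates $x_{l,j}$, where $0\le l<s$ and $1\le j<b$, and define

$$
g(x)=\sum_{l,j}j\,b^l\,x_{l,j}.
$$

The values of $g$ lie in $\Theta=\{0,\dots,b(b^s-1)/2\}$, and $|\Theta|\le b^{s+1}/2$. For $\theta\in\Theta$, let

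$$
e_\theta=\Pr[g(x)=\theta],\qquad v_\theta=\Pr[\exists z\in B_s(x):g(z)=\theta].
$$

Given $x$, an adversary may, at each level $l$, either do nothing or flip one zero to one. By uniqueness of base-$b$ expansions, different choices give different values of $g$. If $Z_l$ is the number of zeros at level $l$, independence gives

$$
\sum_\theta v_\theta=\mathbb E\,|g(B_s(x))|\ge\mathbb E\prod_l(1+Z_l)=\Big(\frac{b+1}2\Big)^s\ge\Big(\frac b2\Big)^s.
$$

Since $\sum_\theta(e_\theta+1/|\Theta|)=2$, some $\theta$ satisfies

$$
v_\theta\ge\frac12\Big(\frac b2\Big)^s\Big(e_\theta+\frac1{|\Theta|}\Big)
\ge\frac12\Big(\frac b2\Big)^se_\theta+\frac{2^{-s}}b.\tag{A7}
$$

The halfspaces $c=\mathbb 1[g\ge\theta]$ and $h=\mathbb 1[g\ge\theta+1]$ have weight at most $b^s$ and differ exactly where $g=\theta$. Thus $\operatorname{err}(h,c)=e_\theta$ and $R^E_\rho(h,c)\ge v_\theta$, which proves Part 1. Since $v_\theta\le1$, we also obtain

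$$
e_\theta\le2(2/b)^s.\tag{A8}
$$

**Dependence on the error.** Let $c=0$, and let $h$ be the conjunction of the first $L$ bits. Both risks equal $2^{-L}\sum_{j\le\rho}\binom Lj\ge2^{-L}(L/\rho)^\rho$. This proves Part 2.

**Dependence on the width.** Take $s=k$ and $b=\lfloor n^{1/k}\rfloor$. For large $n$, there is room for $k$ copies of $g$ on disjoint blocks, and their weights are at most $n$. Choose $\theta$ as in (A7). Let $c=0$, and let $h$ indicate that all $k$ copies equal $\theta$.

The blocks are independent, and the adversary can spend $k$ flips on each. By (A7) and (A8),

$$
R^E_\rho(h,c)\ge v_\theta^k\ge2^{-k^2}/n,\qquad
\operatorname{err}(h,c)=e_\theta^k\le2^k(2/b)^{k^2}=O_k(n^{-k}).\qquad\square
$$

**Proof of Theorem 3.10.**

**Sufficiency.** There is a constant $C$ such that, for each $n\ge2$, we have $\rho\le C\log n$ and either $\rho\le C$ or $W\le n^C$. If $\rho\le C$, then (1) shows that clean error $\epsilon/(1+\alpha n)^C$ suffices. If $W\le n^C$, Corollary 3.7 applies. In both cases, linear programming on polynomially many examples succeeds.

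**Two indistinguishable targets.** We use the standard two-point argument, as in Gourdeau et al. (2021). Suppose that targets $c,c'$ satisfy $R^E_\rho(c,c')>2\epsilon$, and let $m\le1/(4\operatorname{err}(c,c'))$. Run a learner on both targets with the same inputs and the same internal randomness.

With probability at least $3/4$, the two labeled samples coincide, and the learner returns the same $h$. Since

$$
R^E_\rho(c,c')\le R^E_\rho(h,c)+R^E_\rho(h,c'),
$$

this $h$ has risk greater than $\epsilon$ for at least one target. The two failure probabilities therefore sum to at least $3/4$, and one of them exceeds $1/3$. Hence learning with $\delta=1/3$ requires

$$
m>\frac1{4\operatorname{err}(c,c')}.\tag{A9}
$$

**Necessity of the budget condition.** Apply Part 2 of Theorem 3.9 with $L=\rho$. The two halfspaces differ somewhere in every ball of radius $\rho$, and their clean disagreement is $2^{-\rho}$. By (A9), accuracy $\epsilon=1/3$ requires more than $2^{\rho-2}$ examples. Thus $\rho=O(\log n)$ is necessary, as Gourdeau et al. (2021) showed.

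**Necessity of the weight condition.** Suppose that $\min\{\rho,\log W/\log n\}$ is unbounded, and fix any integer $s\ge1$. For infinitely many $n$, we have $\rho\ge s$ and $W\ge n^s$. Apply Part 1 of Theorem 3.9 with $b=\lfloor n/s\rfloor$.

For large such $n$, the resulting halfspaces belong to the class. Their exact-in-the-ball risk against each other is at least $2^{-s}/n>2n^{-2}$, and by (A8) their clean disagreement is at most $2(2/b)^s$. At $\epsilon=n^{-2}$ and $\delta=1/3$, inequality (A9) gives

$$
m>\tfrac18(b/2)^s=\Omega_s(n^s).
$$

Since $s$ is arbitrary, no fixed polynomial in $n$, $1/\epsilon$, and $1/\delta$ bounds the sample complexity. $\square$
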